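# Self-Averaging of Stochastic Proximal Gradient Methods for Composite Optimization with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the objective value returned by a stochastic gradient method for convex composite optimization varies between runs. For the stochastic proximal gradient method with suitably decaying step sizes, we show that its standard deviation is at most the usual bound on the expected error times $s/\sigma+N^{-1/4}$, up to a logarithmic factor. Here $N$ is the number of iterations, $\sigma^4$ bounds the fourth moment of the norm of the noise, and $s^2$ bounds its variance in any one direction. The convex regularizer is arbitrary. The oracle must be cocoercive in mean square, which holds for smooth convex sample losses and for additive noise.

For large $N$, the resulting variance is optimal up to logarithmic factors among all algorithms of comparable accuracy, in both the convex and the strongly convex case. The accelerated method of Lin, Chen and Peña can exceed it by nearly a factor of the dimension. We also prove two-sided exponential concentration for bounded noise, and a bound without logarithms for the time-averaged objective that holds for most constant step sizes.

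## 1 Introduction

Sparse regression and many other estimation problems have the form

$$\min_{x\in\mathbb R^n}\ \phi(x)\equiv f(x)+h(x).\tag{1}$$

Throughout, $f$ is convex on $\mathbb R^n$, with $L$-Lipschitz gradient and strong convexity parameter $\mu\ge0$. The function $h$ is closed and convex with nonempty domain $\mathbf X$, so it may include a constraint. We fix a minimizer $x^*$, a starting point $x_0\in\mathbf X$ and a bound $R\ge\|x_0-x^*\|$.

With $N$ stochastic gradients of variance $\sigma^2$, the optimal expected error for large $N$ has order $\sigma R/\sqrt N$, or $\sigma^2/(\mu N)$ if $\mu>0$ [16, 20]. A user, however, sees only one run. Lin, Chen and Peña [17] therefore studied the variance of the error. They bounded it by the second moment and obtained $O(1/N)$, assuming bounded iterates and a fourth moment of the noise.

Such a bound allows the standard deviation to be as large as the bound on the mean. So do the one-sided tail estimates in [11, 16, 18, 25]. They do not exclude that half of the runs end near the worst-case error and the other half near zero.

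Much more is known for special models. In high-dimensional least squares, and in generalized linear or multi-index models with Gaussian-type data, the error of stochastic gradient descent has a deterministic limit [5, 10, 21]. This property is called *self-averaging*. Related concentration results hold for batch estimators [9, 24]. We show that self-averaging follows from convexity and moment bounds, without a model for the data.

**Definition 1.** *Let $\xi$ be a random variable, let $G(x,\xi)$ be measurable, and put $\Delta(x,\xi)=G(x,\xi)-\nabla f(x)$. For $0<s\le\sigma$, we call $G$ a cocoercive $(\sigma,s)$-oracle if, for all $x,y\in\mathbf X$ and all unit vectors $u$,*

$$\mathbb E\Delta(x,\xi)=0,\qquad \mathbb E\|\Delta(x,\xi)\|^4\le\sigma^4,\qquad \mathbb E\langle u,\Delta(x,\xi)\rangle^2\le s^2,\tag{2}$$

$$\mathbb E\|G(x,\xi)-G(y,\xi)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{3}$$

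All our upper bounds assume such an oracle. The ratio $\sigma^2/s^2$ is an effective dimension of the noise. Condition (3) is not assumed in [17]. It holds if $G=\nabla F(\cdot,\xi)$ for convex losses $F(\cdot,\xi)$ with $L$-Lipschitz gradients, and also if $\Delta$ does not depend on $x$. Set

$$\rho=\frac s\sigma+N^{-1/4}.\tag{4}$$

Our main result concerns the last iterate of the stochastic proximal gradient method, which is sparsity preserving in the sense of [17]. For an explicit step-size rule and $N\ge4L^2R^2/\sigma^2$, the expected error is $O(\sigma R/\sqrt N)$, and

$$\mathbb V(\phi(x_N))=O\left(\ln^3\frac4\rho\cdot\Big(\frac{s^2R^2}{N}+\frac{\sigma^2R^2}{N^{3/2}}\Big)\right).\tag{5}$$

The mean thus depends on the total noise, while the leading term of the variance depends, up to the logarithm, only on the noise in one direction. For $\mu>0$ and large $N$, the corresponding term is $s^2\sigma^2/(\mu N)^2$. Both leading terms are optimal up to logarithms.

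As an example, take logistic regression with any convex regularizer and any data distribution whose features satisfy $\|a\|^2\le n$ and $\mathbb Eaa^T\preceq I$. We may use $s=1$, $\sigma=2\sqrt n$ and $L=n/4$. If $R$ is fixed and $N$ is proportional to $n$, the bound on the expected error has order one. The variance is nevertheless $O(n^{-1/2}\ln^3n)$ by Corollary 2.

Independent runs need not end near each other; see [1] for lower bounds. Our proof combines two other facts.

1. Reweighting the law of the whole sample moves the iterates by only a fraction $\rho$ of their usual random displacement. We use Marton's sequential coupling [19] and the nonexpansiveness familiar from [13]. Concentration of Lipschitz functions of the iterates is known when the noise itself has Gaussian concentration [12], whereas we need only (2).
2. With decaying steps, the run ends close to a point that has a very small subgradient. Small gradients were obtained in [2] by recursive regularization. We obtain them from a discrete form of Brézis' smoothing inequality [3, 8].

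The results have three limitations. The method is not accelerated, so its deterministic term for $\mu=0$ is $LR^2/N$. Fluctuations are compared with the standard error bound, which can exceed the mean error of an easy instance. Finally, we do not know whether $N^{-1/4}$ is needed in (4). It is of lower order when $N\ge(\sigma/s)^4$, and it essentially disappears for additive Gaussian noise.

Section 2 gives the algorithm and the coupling. Sections 3, 4 and 5 treat the expectation, the variance and the probability of a large fluctuation. Section 6 treats constant step sizes, and Section 7 proves lower bounds.

We write $\operatorname{sd}$ for standard deviation and $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 2 Stochastic gradient algorithm and a coupling of two runs

**Algorithm 1** (stochastic proximal gradient method)

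**Input:** $x_0\in\mathbf X$ and steps $\frac1{2L}\ge\eta_1\ge\dots\ge\eta_N>0$.

**Iterate** for $k=1,\dots,N$:

1. Draw an independent copy $\xi_k$ of $\xi$.
2. Set $x_k=\arg\min_x\{\langle G(x_{k-1},\xi_k),x\rangle+\frac1{2\eta_k}\|x-x_{k-1}\|^2+h(x)\}$.

**Output:** $x_N$.

Write $\Delta_k=\Delta(x_{k-1},\xi_k)$ and $\xi_{[k]}=(\xi_1,\dots,\xi_k)$. An *exact step* is Step 2 with $\nabla f$ in place of $G$. Proximal maps are nonexpansive, and

$$\|(x-\eta_k\nabla f(x))-(y-\eta_k\nabla f(y))\|^2\le(1-\mu\eta_k)\|x-y\|^2.\tag{6}$$

Hence exact steps are nonexpansive. They also fix $x^*$.

Moving the linear function $\langle\nabla f(x^*),\cdot\rangle$ from $f$ to $h$, and subtracting $\nabla f(x^*)$ from $G$, changes neither the iterates nor (2) and (3). After subtracting constants, we may therefore assume in the proofs of the upper bounds that

$$f\ge0,\qquad h\ge0,\qquad \phi(x^*)=0,\qquad \|\nabla f\|^2\le2Lf.$$

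Fix a burn-in length $0\le k_0<N$. Let $\pi_k=\prod_{i=k+1}^{k_0}(1-\mu\eta_i)^{1/2}$, so that $\pi_k=1$ for $k\ge k_0$. Define

$$\tilde\eta_k=\pi_k\eta_k,\qquad r=s\Big(\sum_k\tilde\eta_k^2\Big)^{1/2}+\sigma\Big(\sum_k\tilde\eta_k^4\Big)^{1/4}.\tag{7}$$

A *tilt* is a function $w(\xi_{[N]})\ge\frac12$ with $\mathbb Ew=1$ and $\mathbb Vw\le\frac14$. The first lemma shows that tilts detect variance.

**Lemma 1.** *For every square-integrable $Z=Z(\xi_{[N]})$, there are tilts $w_+,w_-$ with $\mathbb E[w_+Z]-\mathbb E[w_-Z]\ge\frac12\operatorname{sd}(Z)$.*

*Proof.* We may assume that $Z$ is not constant. Let $Z_\pm$ be the positive and negative parts of $Z-\mathbb EZ$, and put $w_\pm=1+(Z_\pm-\mathbb EZ_\pm)/(2\|Z_\pm\|_{L^2})$. These are tilts, and $\mathbb E[w_\pm Z]-\mathbb EZ=\pm\frac12\|Z_\pm\|_{L^2}$. The two norms add up to at least $\operatorname{sd}(Z)$. □

Let $P$ be the law of $\xi$, let $w$ be any probability density with respect to $P^N$, and put $w_k=\mathbb E[w\mid\xi_{[k]}]$. We construct $\xi_{[N]}\sim P^N$ and $\xi'_{[N]}\sim wP^N$ together, one index at a time.

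Given both pasts, $\xi'_k$ must have density $\ell_k=w_k(\xi'_{[k-1]},\cdot)/w_{k-1}(\xi'_{[k-1]})$. Draw $\xi_k\sim P$, and set $\xi'_k=\xi_k$ with probability $\min\{1,\ell_k(\xi_k)\}$. Otherwise, redraw $\xi'_k$ from the density proportional to $(\ell_k-1)_+$.

Let $x_k$ and $x'_k$ be the runs from $x_0$ driven by the two samples. Write $\mathbb E_k$ for expectation given both pasts before step $k$, and put

$$d_k=x_k-x'_k,\qquad e_k=\Delta(x'_{k-1},\xi'_k)-\Delta(x'_{k-1},\xi_k).$$

**Lemma 2.** *Let $w$ be a tilt and let $\chi_k^2=\int(\ell_k-1)^2dP$. Then*

$$\|\mathbb E_ke_k\|\le s\chi_k,\qquad \mathbb E_k\|e_k\|^2\le2\sigma^2\chi_k,\qquad \sum_k\mathbb E\chi_k^2\le\tfrac12.$$

*Proof.* For a unit vector $u$, Cauchy–Schwarz gives $\mathbb E_k\langle u,e_k\rangle=\int\langle u,\Delta\rangle(\ell_k-1)dP\le s\chi_k$.

The vector $e_k$ vanishes unless $\xi'_k$ is redrawn. On that event, $\xi'_k$ and $\xi_k$ have subprobability densities $(\ell_k-1)_+$ and $(1-\ell_k)_+$. Thus $\mathbb E_k\|e_k\|^2\le2\int\|\Delta\|^2|\ell_k-1|dP\le2\sigma^2\chi_k$.

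Finally, $\mathbb E\chi_k^2=\int(w_k-w_{k-1})^2w_{k-1}^{-1}dP^N$. Since $w_{k-1}\ge\frac12$, these numbers sum to at most $2\mathbb Vw$. □

The next lemma allows the two runs to use different step sizes, which is needed in Section 6. Put $\psi_k=f(x_{k-1})+h(x_k)$, and define $\psi'_k$ in the same way.

**Lemma 3.** *Suppose that at step $k$ the runs $x$ and $x'$ use step sizes $a$ and $a'$, with $a,a'\le\frac1{2L}$ and $a\ge a'/2$. Then*

$$\begin{aligned}\mathbb E_k\big[\|d_k\|^2+2(a-a')(\psi_k-\psi'_k)\big]\le{}&\|d_{k-1}\|^2+2a'\|d_{k-1}\|\,\|\mathbb E_ke_k\|+4a'^2\,\mathbb E_k\|e_k\|^2\\&+4(a-a')^2\big(\sigma^2+2Lf(x_{k-1})\big).\end{aligned}$$

*If $a=a'$, the first term on the right may be multiplied by $1-\mu a$.*

The proof is in Appendix A.1. When both runs use the steps $\eta_k$, we multiply by $\pi_k^2$. Since $\pi_k^2(1-\mu\eta_k)\le\pi_{k-1}^2$ and $\pi_k\le\sqrt2\pi_{k-1}$, the numbers $D_k=\pi_k\|d_k\|$ satisfy

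$$\mathbb E_kD_k^2\le D_{k-1}^2+2\sqrt2\,\tilde\eta_kD_{k-1}\|\mathbb E_ke_k\|+4\tilde\eta_k^2\,\mathbb E_k\|e_k\|^2.\tag{8}$$

**Proposition 1.** *If $w$ is a tilt and both runs use the steps $\eta_k$, then $\|d_k\|_{L^2}\le3r$ for all $k\ge k_0$.*

*Proof.* Let $U=\max_k\|D_k\|_{L^2}$. Sum (8), apply Lemma 2, and use Cauchy–Schwarz. This gives

$$U^2\le2Us\Big(\sum\tilde\eta_k^2\Big)^{1/2}+4\sqrt2\,\sigma^2\Big(\sum\tilde\eta_k^4\Big)^{1/2},$$

and hence $U\le3r$. □

## 3 Convergence of the expected error

Define the *slope* $g(x)=\operatorname{dist}(0,\partial\phi(x))$. By convexity,

$$\phi(x)-\phi(y)\le g(x)\|x-y\|.\tag{9}$$

The slope of $x_N$ itself may be large when $h$ is nonsmooth. We therefore construct a nearby point with small slope, which is used only in the analysis.

Choose $J\ge0$ and $k_0<k_1<\dots<k_J<k_{J+1}=N$. Block $j$ consists of the steps $k_{j-1}<k\le k_j$. Put

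$$\tau_j=\sum_{\text{block }j}\eta_k,\qquad R_j^2=\sigma^2\sum_{\text{block }j}\eta_k^2,\qquad R_0^2=\pi_0^2R^2+\sigma^2\sum_{k\le k_0}\tilde\eta_k^2.$$

The partition is *admissible* if $\sum_{j=1}^JR_j^2/(\sigma\tau_j)^2\le\frac12$. With $T_k=\sum_{i\ge k}\eta_i$ and $\nu_m=\eta_{m+1}+\sum_{k>m}\eta_k^2/T_k$, define

$$\Gamma^2=\sum_{j=1}^{J+1}\frac{R_{j-1}^2}{\tau_j^2},\qquad B=\tau_{J+1}\Gamma^2+\sigma^2\nu_{k_J}.\tag{10}$$

Let $z_0=x^*$. For $1\le j\le J+1$, let $z_j$ be the result of the exact steps of block $j$, started from $x_{k_{j-1}}$.

**Lemma 4.** *If $q\ge2$ and $\mathbb E\|\Delta(x,\xi)\|^q\le\sigma^q$ on $\mathbf X$, then $\|x_{k_j}-z_j\|_{L^q}^2\le(q-1)R_j^2$ for $0\le j\le J+1$.*

*Proof.* If $\mathbb E[Y\mid A]=0$, then $\|A+Y\|_{L^q}^2\le\|A\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2$ [22]. The vector case follows from the scalar case by taking inner products with an independent standard Gaussian vector.

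Let $\bar x_k$ follow exact steps. The preceding inequality and (6) give

$$\|x_k-\bar x_k\|_{L^q}^2\le(1-\mu\eta_k)\|x_{k-1}-\bar x_{k-1}\|_{L^q}^2+(q-1)\eta_k^2\sigma^2.$$

Iterate this over block $j$. For $j=0$, iterate over the burn-in with $\bar x_k=x^*$. □

**Lemma 5.** *Let exact steps of sizes $a_1,\dots,a_m\le\frac1{2L}$ lead from $x\in\mathbf X$ to $z$, and put $\tau=\sum a_i$. Then $\|z-x\|\le\tau g(x)$, and for every $v\in\mathbf X$,*

$$\Big(1-\frac{\sum a_i^2}{\tau^2}\Big)g(z)^2\le g(v)^2+\frac{\|x-v\|^2}{\tau^2}.$$

**Lemma 6.** *Put $m=k_J$, $z=z_J$ and $T=\tau_{J+1}$. There are square-integrable vectors $v_k$, determined by $\xi_{[k-1]}$, such that*

$$-2Tg(z)^2-\frac{\|x_N-z_{J+1}\|^2+\|x_m-z\|^2}{2T}\le\phi(x_N)-\phi(z)\le\frac{\|x_m-z\|^2}{T}+\sum_{k>m}\frac{\eta_k^2\|\Delta_k\|^2}{T_k}+M-W,\tag{11}$$

*where*

$$M=-\sum_{k>m}\frac{\eta_k}{T_k}\langle\Delta_k,v_k\rangle,\qquad W=\sum_{k>m}\frac{\eta_k\|v_k\|^2}{2T_k^2}.$$

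These two lemmas are proved in Appendices A.2 and A.3. The upper bound in (11) uses the moving comparison point of Zamani and Glineur [26] and Liu and Zhou [18].

**Theorem 1.** *For every admissible partition,*

$$\|g(z_J)\|_{L^4}\le C\Gamma,\qquad \|\phi(x_N)-\phi(z_J)\|_{L^2}\le CB.$$

*Proof.* Apply Lemma 5 to block $j$ with $v=z_{j-1}$. We have $g(z_0)=0$, and admissibility makes the product of the factors on the left at least $\frac12$. Hence

$$g(z_J)^2\le2\sum_{j=1}^J\frac{\|x_{k_{j-1}}-z_{j-1}\|^2}{\tau_j^2}.\tag{12}$$

Lemma 4 and Minkowski's inequality give the first claim.

Note that $R_J^2/T\le B$ and $R_{J+1}^2/T\le\sigma^2\nu_m\le B$. Thus the lower bound in (11), and the first two terms of the upper bound, have $L^2$ norm at most $CB$. Since $\mathbb EM=0$, taking expectations in (11) gives $\mathbb EW\le CB$. Therefore

$$\mathbb EM^2\le2\sigma^2\eta_{m+1}\mathbb EW\le CB^2.$$

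As $W\ge0$, the second claim follows from (11). □

We now specify the steps. Let $N'=N-k_0$, and for $k>k_0$ set

$$\eta_k=\eta\,\omega\Big(\frac{N+1-k}{N'}\Big),\qquad \omega(\theta)=e^{1-1/\theta}\quad\text{or}\quad\omega(\theta)=\theta^p\ \ (p\ge1).\tag{13}$$

We call these the *exponential* and *polynomial* profiles. For the latter, constants may depend on $p$. The remaining parameters, and the error level $\varepsilon$, are given by one of two rules. For $\mu=0$,

$$k_0=0,\qquad \eta\le\frac1{2L},\qquad \varepsilon=\frac{R^2}{\eta N}+\eta\sigma^2.\tag{14}$$

For $\mu>0$ and $N\ge\kappa:=8L/\mu$,

$$k_0=\lfloor N/2\rfloor,\quad \eta_k=\frac4{\mu(k+\kappa)}\ \ (k\le k_0),\quad \eta=\frac4{\mu(N+\kappa)},\quad \varepsilon=\mu R^2\Big(\frac\kappa N\Big)^4+\frac{\sigma^2}{\mu N}.\tag{15}$$

The following bound on the mean is of a known type [14, 18].

**Corollary 1.** *Under (13) and either (14) or (15),*

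$$\mathbb E\phi(x_N)-\phi(x^*)\le\|\phi(x_N)-\phi(x^*)\|_{L^2}\le C\varepsilon.$$

*Proof.* We first show that

$$\tilde\eta_k\le C\eta,\qquad \frac{R_0^2}{\eta N'}+\eta\sigma^2\le C\varepsilon,\qquad \nu_m\le C\eta_{m+1}\quad(m\ge k_0).\tag{16}$$

The first two bounds are immediate under (14). Under (15), they follow from $\pi_k\le\big(\frac{k+1+\kappa}{k_0+1+\kappa}\big)^2$ for $k\le k_0$.

For the third, put $\omega_i=\omega(i/N')$ and $\omega_0=0$. By telescoping, it suffices to show that

$$\frac{\omega_i}{\sum_{l\le i}\omega_l}\le C\Big(1-\frac{\omega_{i-1}}{\omega_i}\Big).$$

For the polynomial profile, the left side is at most $(p+1)/i$, and the bracket is at least $1/i$. For the exponential profile, $\omega_l\ge\omega_i/e$ whenever $i-i^2/(2N')\le l\le i$. The left side is then at most $C\min\{1,N'/i^2\}$, and the bracket is at least $1-e^{-N'/i^2}$. This proves (16).

Now apply Theorem 1 with $J=0$, using $\tau_1\asymp\eta N'$. □

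## 4 Convergence of the variance of the error

**Theorem 2.** *For every admissible partition,*

$$\operatorname{sd}(\phi(z_J))\le Cr\Gamma\qquad\text{and}\qquad \operatorname{sd}(\phi(x_N))\le C(r\Gamma+B).$$

*If $\Delta$ is Gaussian and does not depend on $x$, the second term of $r$ in (7) may be omitted.*

*Proof.* By Theorem 1, it suffices to prove the first inequality, and we may assume $J\ge1$. The variable $Z=\phi(z_J)$ is square-integrable, because $0\le Z\le g(z_J)\|z_J-x^*\|$.

Fix a tilt $w$, and let $z'_J$ be the point obtained from the coupled run. Exact steps are nonexpansive, so Proposition 1 gives $\|z_J-z'_J\|_{L^2}\le3r$. Moreover,

$$\mathbb Eg(z'_J)^2=\mathbb E[w\,g(z_J)^2]\le\|w\|_{L^2}\|g(z_J)\|_{L^4}^2\le C\Gamma^2.$$

By (9) and Cauchy–Schwarz,

$$|\mathbb E[wZ]-\mathbb EZ|\le\mathbb E\big[(g(z_J)+g(z'_J))\|z_J-z'_J\|\big]\le Cr\Gamma.$$

Lemma 1 now bounds $\operatorname{sd}(Z)$.

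In the Gaussian case, write $\Delta_k=\Sigma^{1/2}\zeta_k$ with standard Gaussian $\zeta_k$. By (6) and Cauchy–Schwarz, $z_J$ is a Lipschitz function of $\zeta=(\zeta_k)$ with constant $r_0=s(\sum\tilde\eta_k^2)^{1/2}$. By (9) and (12), $Z$ is locally Lipschitz, and $\|\nabla_\zeta Z\|\le r_0g(z_J)$ almost everywhere. The Gaussian Poincaré inequality $\mathbb VZ\le\mathbb E\|\nabla_\zeta Z\|^2$ finishes the proof. □

**Corollary 2.** *Under (13) and either (14) or (15),*

$$\operatorname{sd}(\phi(x_N))\le\begin{cases}C\rho\ln^{3/2}(4/\rho)\,\varepsilon&\text{for the exponential profile},\\ C\rho^{2p/(2p+1)}\,\varepsilon&\text{for the polynomial profile}.\end{cases}$$

*For additive Gaussian noise, the first bound also holds with $\rho=s/\sigma+\exp(-N^{1/4})$.*

*Proof.* For bounded $N$, the claims follow from Corollary 1. We may therefore assume that $N$ exceeds a suitable constant. By (16),

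$$r\le C\rho\,\eta\sigma\sqrt{N'}\le C\rho\sqrt{\eta N'\varepsilon}.$$

Index the steps after the burn-in by $\theta=(N+1-k)/N'$.

*Exponential profile.* Let $J=\lceil2\ln(4/\rho)\rceil$, so that $J=O(N^{1/4})$ for either definition of $\rho$. For $j\le J$, let block $j$ be given by $\frac1{j+1}<\theta\le\frac1j$. It has $\asymp N'/j^2$ steps, each of size $\asymp\eta e^{-j}$. The last block satisfies

$$c\eta N'e^{-J}/J^2\le\tau_{J+1}\le\eta N'e^{-J}.$$

The sum in the admissibility condition is $O(J^3/N')$, which is at most $\frac12$ for large $N$. From (10) and (16),

$$\eta N'\Gamma^2\le CJ^3\varepsilon,\qquad r\Gamma\le C\rho J^{3/2}\varepsilon,\qquad B\le Ce^{-J}J^3\varepsilon\le C\rho\varepsilon.$$

*Polynomial profile.* Choose $J\ge1$ with $2^J\asymp\rho^{-2/(2p+1)}\le N^{1/6}$. For $j\le J$, let block $j$ be given by $2^{-j}<\theta\le2^{1-j}$. Then, for $1\le j\le J+1$,

$$\tau_j\asymp\eta N'2^{-(p+1)j},\qquad R_j^2\asymp\sigma^2\eta^2N'2^{-(2p+1)j}.$$

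The admissibility sum is $O(2^J/N')$, and

$$\eta N'\Gamma^2\le C2^J\varepsilon,\qquad r\Gamma\le C\rho2^{J/2}\varepsilon,\qquad B\le C2^{-pJ}\varepsilon.$$

In both cases, Theorem 2 gives the result. □

In particular, the common linear decay $p=1$ is self-averaging. Neither profile requires knowledge of $s$. Substitution gives the following explicit rates.

**Corollary 3.** *Use the exponential profile.*

*(i) Under (14) with $\eta=R/(\sigma\sqrt N)$ and $N\ge4L^2R^2/\sigma^2$, the expected error is at most $C\sigma R/\sqrt N$, and (5) holds.*

*(ii) Under (15) with $N^3\ge\kappa^4\mu^2R^2/\sigma^2$, the expected error is at most $C\sigma^2/(\mu N)$, and*

$$\mathbb V(\phi(x_N))\le C\ln^3\frac4\rho\cdot\Big(\frac{s^2\sigma^2}{\mu^2N^2}+\frac{\sigma^4}{\mu^2N^{5/2}}\Big).$$

**Remark.** Neither the decay of the steps nor condition (3) can simply be dropped. In both examples below, $h=0$ and $x_0=0$.

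First, take $f(x)=L\|x\|^2/2$ and the constant step $\eta=1/(2L)$. Let the noise be $\sigma bu$, where $b$ is a fair bit and $u$ is an independent uniform unit vector. The last bit changes the conditional mean of $f(x_N)$ by $\eta\sigma^2/4$. Thus $\operatorname{sd}(f(x_N))\ge\eta\sigma^2/8$, although we may take $s=\sigma/\sqrt n$.

Second, use (13) with $k_0=0$ and large $N$. Take $f(y,v)=\|v\|^2/(2T_1)$ on $\mathbb R\times\mathbb R^{n-1}$. Let the noise be $(\pm s,0)$ at $y=0$, zero for $y<0$, and $(0,\mathcal N(0,s^2I))$ for $y>0$. Then (2) holds with $\sigma^2\asymp ns^2$. Half of the runs have error zero, and the other half have mean error $\asymp\eta\sigma^2$.

## 5 Probability of a large fluctuation

For bounded noise, the error concentrates exponentially on both sides of its mean.

**Theorem 3.** *Suppose also that $\|\Delta(x,\xi)\|\le\sigma$ always. Fix an admissible partition. If $0<\delta\le\frac12$ and $\Lambda=\ln(1/\delta)$ satisfies $\sigma\sqrt\Lambda\max_k\tilde\eta_k\le r$, then*

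$$\operatorname{Prob}\big[\,|\phi(x_N)-\mathbb E\phi(x_N)|>C\Lambda(r\Gamma+B)\,\big]\le\delta.$$

*Proof.* *Step 1.* Let $A$ and $A'$ be events of probabilities at least $\delta/8$ and $\frac14$. We show that they contain outcomes whose points $z_J$ are within $Cr\sqrt\Lambda$ of each other.

Use the coupling of Section 2 with $w=\mathbf 1_A/\operatorname{Prob}[A]$, and put $K_k=\int\ell_k\ln\ell_k\,dP$. The chain rule for relative entropy gives $\sum_k\mathbb EK_k\le\ln(8/\delta)\le4\Lambda$.

For a unit vector $u$ and $0<t<3/\sigma$, Bernstein's bound and the entropy inequality [7] give

$$t\,\mathbb E_k\langle u,e_k\rangle\le K_k+\frac{t^2s^2}{2(1-t\sigma/3)}.$$

By Pinsker's inequality, the redraw probability is at most $\sqrt{K_k/2}$. Optimizing over $t$, we obtain

$$\|\mathbb E_ke_k\|\le s\sqrt{2K_k}+\sigma K_k/3,\qquad \mathbb E_k\|e_k\|^2\le3\sigma^2\sqrt{K_k}.$$

By (8) and concavity of the square root,

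$$\mathbb E_k\sqrt{D_k^2+r^2}\le\sqrt{D_{k-1}^2+r^2}+\sqrt2\,\tilde\eta_k\|\mathbb E_ke_k\|+\frac{2\tilde\eta_k^2}{r}\mathbb E_k\|e_k\|^2.$$

Summing and using Cauchy–Schwarz, we find

$$\mathbb E\|z_J-z'_J\|\le C\big(r\sqrt\Lambda+\sigma\Lambda\max_k\tilde\eta_k\big)\le Cr\sqrt\Lambda.$$

The primed sample lies in $A$ almost surely, and the unprimed sample lies in $A'$ with probability at least $\frac14$. Markov's inequality proves the assertion.

*Step 2.* Lemma 4 now holds for every $q\ge2$. By (12) and Markov's inequality with $q\asymp\Lambda$, the event $E=\{g(z_J)\le C\Gamma\sqrt\Lambda\}$ has probability at least $1-\delta/8$.

Let $\bar\phi$ be a median of $\phi(z_J)$, and consider

$$A=E\cap\{\phi(z_J)>\bar\phi+t\},\qquad A'=E\cap\{\phi(z_J)\le\bar\phi\}.$$

If $\operatorname{Prob}[A]\ge\delta/8$, then Step 1 and (9) force $t\le C\Lambda r\Gamma$. The lower tail is symmetric. Hence $|\phi(z_J)-\bar\phi|\le C\Lambda r\Gamma$ outside an event of probability $3\delta/8$.

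*Step 3.* By Hoeffding's lemma, applied conditionally at each step,

$$\mathbb E\exp\Big(\frac{M-W}{\sigma^2\eta_{m+1}}\Big)\le1.$$

The other terms in the two bounds of (11) have $L^q$ norm at most $CqB$ for every $q\ge1$. Thus $|\phi(x_N)-\phi(z_J)|\le C\Lambda B$ outside an event of probability $\delta/2$. Finally, Theorems 1 and 2 give $|\bar\phi-\mathbb E\phi(x_N)|\le C(r\Gamma+B)$. □

**Corollary 4.** *Assume $\|\Delta\|\le\sigma$, and use the exponential profile with (14) or (15). For $e^{-c\sqrt N}\le\delta\le\frac12$, with probability at least $1-\delta$,*

$$|\phi(x_N)-\mathbb E\phi(x_N)|\le C\rho\ln^{3/2}(4/\rho)\,\varepsilon\ln(1/\delta).$$

*Proof.* For small $c$, the range of $\delta$ is empty unless $N$ is large. Use the partition from Corollary 2, and note that $r\ge c\sigma N^{1/4}\max_k\tilde\eta_k$. □

## 6 Constant step sizes

With constant steps, the last iterate need not be self-averaging. The time average of the objective still is, for most step sizes.

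The proof places a tilted run between a slightly faster and a slightly slower untilted run. Couplings at different speeds are used for diffusions in [15]. The result resembles the concentration of the potential under a log-concave law [6], but it needs no stationary distribution.

**Theorem 4.** *Let $\eta\le\frac1{5L}$, and let $x_k^{(t)}$ be the iterates for the constant step $t\eta$. With $\rho$ as in (4),*

$$\int_1^2\operatorname{sd}\Big(\frac1N\sum_{k=1}^N\phi(x_k^{(t)})\Big)dt\le C\rho\Big(\frac{R^2}{\eta N}+\eta\sigma^2\Big).$$

*Proof.* Put $H=R^2+N\eta^2\sigma^2$ and $\lambda=\rho/4\le\frac12$. For $t\in[\frac12,\frac52]$ and $m\le N$, let

$$b_m(t)=\eta\sum_{k\le m}\mathbb E\psi_k$$

for the run with step $t\eta$. Summing the one-step inequality (18) of Appendix A.2 with $u=x^*$, and using $f(x_0)\le LR^2/2$, gives $0\le b_m(t)\le CH$. Define

$$O_m(t)=b_m(t-\lambda)-b_m(t+\lambda),\qquad \bar O(t)=\frac1N\sum_{m=1}^NO_m(t).$$

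Fix $t\in[1,2]$ and a tilt $w$. Run the primed sample with step $t\eta$, and put $b'_m=\eta\sum_{k\le m}\mathbb E\psi'_k$. Run the unprimed sample with each of the steps $(t\pm\lambda)\eta$. Let $u_m^\pm$ be the corresponding values of $\|d_m\|_{L^2}$, and set

$$U^2=\frac1N\sum_{m=1}^N\big((u_m^+)^2+(u_m^-)^2\big).$$

Sum Lemma 3 up to $m$ and apply Lemma 2. Since $\eta s\sqrt N\le\rho\sqrt H$ and $\eta^2\sigma^2\sqrt N\le\rho^2H$, we obtain

$$(u_m^\pm)^2\pm2\lambda\big(b_m(t\pm\lambda)-b'_m\big)\le C\rho\sqrt H\,U+C\rho^2H\le\frac{U^2}4+C_1\rho^2H,\tag{17}$$

where $C_1$ is absolute.

Add the two inequalities, so that $b'_m$ cancels, and average over $m$. This gives $U^2/4\le\lambda\bar O(t)+C_1\rho^2H$. The right side of (17) is therefore at most $\lambda\bar O(t)+2C_1\rho^2H$, which does not depend on $w$.

At $m=N$, the two inequalities in (17) now confine $b'_N$, for all tilts, to a single interval of length $O_N(t)+\bar O(t)+8C_1\rho H$. By Lemma 1, the run with step $t\eta$ satisfies

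$$\tfrac12\operatorname{sd}\Big(\eta\sum_{k\le N}\psi_k\Big)\le O_N(t)+\bar O(t)+8C_1\rho H.$$

For every $m$,

$$\int_1^2O_m(t)\,dt\le\int_{1-\lambda}^{1+\lambda}b_m(t)\,dt\le C\rho H.$$

Hence the preceding standard deviation has integral at most $C\rho H$.

It remains to use the identity $\sum_k\phi(x_k)=\sum_k\psi_k+f(x_N)-f(x_0)$. Theorem 1 with $k_0=J=0$ gives $\|f(x_N)\|_{L^2}\le C(1+\ln N)H/(\eta N)$. Since $(1+\ln N)/N\le C\rho$, the result follows. □

## 7 Lower bounds

In this section the noise is additive with law $\mathcal N(0,s^2I_n)$, so $\sigma^2\asymp ns^2$ and (3) holds. An algorithm may be randomized and may use its $N$ oracle calls in any way. Its output is denoted by $\hat x$.

The first theorem shows that, for $\mu=0$, giving up accuracy reduces the variance only logarithmically.

**Theorem 5.** *Let $\phi_\theta(x)=\langle\theta,x\rangle$ on the ball $\|x\|\le R$, and let $\epsilon\ge\epsilon_0:=sR\sqrt{n/N}$. Suppose that an algorithm has expected error at most $\epsilon$ whenever $\|\theta\|\le4\epsilon/R$. Then*

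$$\sup_{\|\theta\|\le4\epsilon/R}\mathbb V(\phi_\theta(\hat x))\ge\frac{s^2R^2}{16N\ln^2(12\epsilon/\epsilon_0)}.$$

*Proof.* The oracle returns $N$ independent $\mathcal N(\theta,s^2I)$ vectors. Let $Y$ be their mean. For a unit vector $u$, put $m_u(t)=-\mathbb E_{tu}\langle u,\hat x\rangle$. Accuracy at $t_1=4\epsilon/R$ gives $m_u(t_1)\ge3R/4$.

Next, let $t_0=\epsilon_0/(3R)$, and draw $u$ uniformly from $\{\pm n^{-1/2}\}^n$. For $\theta=t_0u$, the posterior mean of $u_i$ is $n^{-1/2}\tanh(\sqrt NY_i/(3s))$. Since $|\tanh y|\le|y|$, the posterior mean vector has expected squared norm at most $10/81<\frac14$. Hence some $u$ satisfies $m_u(t_0)\le R/2$.

Let $V$ be the supremum in the statement. The score for $t$ has mean zero and variance $N/s^2$, so Cauchy–Schwarz gives

$$|m_u'(t)|\le\frac{\sqrt N}{s}\operatorname{sd}(\langle u,\hat x\rangle)\le\frac{\sqrt{NV}}{st}.$$

Integration from $t_0$ to $t_1$ yields $R/4\le s^{-1}\sqrt{NV}\ln(12\epsilon/\epsilon_0)$. □

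**Theorem 6.** *Let $\phi_\theta(x)=\frac\mu2\|x-\theta\|^2$ with $\mu>0$, and let $\epsilon\ge ns^2/(\mu N)$. Draw $\theta\sim\mathcal N(0,aI)$ with $a=8\epsilon/(\mu n)$. If an algorithm has expected error at most $\epsilon$ on average over $\theta$, then*

$$\mathbb E\,\mathbb V(\phi_\theta(\hat x)\mid\theta)\ge\frac{ns^4}{12\mu^2N^2}.$$

*Proof.* The oracle answers are equivalent to Gaussian observations of $\theta$ whose mean is $Y\sim\mathcal N(\theta,vI)$, where $v=s^2/(\mu^2N)\le a$.

Run the algorithm twice independently on the same $\theta$, obtaining $\hat x$ and $\hat x'$. Given both runs, $\theta$ is Gaussian with covariance $(1/a+2/v)^{-1}I\succeq\frac v3I$. The difference $\phi_\theta(\hat x)-\phi_\theta(\hat x')$ is affine in $\theta$, with gradient $\mu(\hat x'-\hat x)$. Therefore

$$\mathbb E\,\mathbb V(\phi_\theta(\hat x)\mid\theta)=\tfrac12\mathbb E\big(\phi_\theta(\hat x)-\phi_\theta(\hat x')\big)^2\ge\frac{\mu^2v}3\,\mathbb E\|\hat x-\mathbb E[\hat x\mid\theta]\|^2.$$

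Accuracy gives $\mathbb E\|\hat x-\theta\|^2\le na/4$, and hence $\mathbb E\langle\hat x,\theta\rangle\ge na/2$. Given one run, the posterior mean of $\theta$ is $aY/(a+v)$. Thus

$$\mathbb E\langle\hat x-\mathbb E[\hat x\mid\theta],\,Y-\theta\rangle=\frac va\,\mathbb E\langle\hat x,\theta\rangle\ge\frac{nv}2.$$

By Cauchy–Schwarz, $\mathbb E\|\hat x-\mathbb E[\hat x\mid\theta]\|^2\ge nv/4$, which proves the claim. □

For large $N$, Theorems 5 and 6 match Corollary 3 up to a factor $O(\ln^3(2n))$. An optimal expected error does not by itself give this variance, as the accelerated method SSG of [17] shows.

**Proposition 2.** *Let $n$ exceed an absolute constant, let $s=n^{-1/2}$, and let $N$ be sufficiently large in terms of $n$. There is an instance with $h=0$ and $L=R=1$ on which Algorithm SSG, with the parameters of [17, Corollary 1], has $\mathbb V(\phi(x_{N+1}))\ge c/N$.*

The proof is in Appendix A.4. On the same instance, Corollary 3 gives variance $O(\ln^3n/(nN))$. Other forms of instability of accelerated methods are studied in [4].

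## 8 Conclusions

Under (2) and (3), and with suitably decaying steps, the objective value of a single run of the stochastic proximal gradient method fluctuates far less than its standard error bound whenever $N$ and $\sigma/s$ are large. With the exponential profile and large $N$, the method has optimal expected error and, up to logarithms, the least variance possible at that accuracy.

We have not determined whether the logarithms or the term $N^{-1/4}$ are necessary, or whether Theorem 4 holds for every step size. It also remains open whether the optimal variance can be combined with the accelerated term $LR^2/N^2$.

## A Appendix

### A.1 Proof of Lemma 3

Write $x=x_{k-1}$ and $x'=x'_{k-1}$, and put

$$V=aG(x,\xi_k)-a'G(x',\xi'_k),\qquad S=\langle\nabla f(x)-\nabla f(x'),d_{k-1}\rangle\ge\mu\|d_{k-1}\|^2.$$

Adding the subgradient inequalities from the two proximal steps gives

$$(a-a')(h(x_k)-h(x'_k))\le\langle d_{k-1}-V-d_k,d_k\rangle\le\tfrac12\|d_{k-1}-V\|^2-\tfrac12\|d_k\|^2.$$

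The numbers $\langle\nabla f(x),d_{k-1}\rangle-f(x)+f(x')$ and $f(x)-f(x')-\langle\nabla f(x'),d_{k-1}\rangle$ are nonnegative and sum to $S$. Hence

$$\mathbb E_k\langle V,d_{k-1}\rangle\ge(a-a')(f(x)-f(x'))+\min\{a,a'\}S-a'\|d_{k-1}\|\,\|\mathbb E_ke_k\|.$$

We also have $V=a'(G(x,\xi_k)-G(x',\xi_k))+(a-a')G(x,\xi_k)-a'e_k$. Conditions (2) and (3) therefore give

$$\mathbb E_k\|V\|^2\le2a'^2LS+4(a-a')^2(\sigma^2+2Lf(x))+4a'^2\,\mathbb E_k\|e_k\|^2.$$

Combine the three inequalities. The coefficient of $S$ is $2a'^2L-2\min\{a,a'\}\le a'-2\min\{a,a'\}\le0$. When $a=a'$, it is at most $-a$. □

### A.2 Proof of Lemma 5

We first record a standard inequality. Suppose that a step of size $a\le\frac1{2L}$ with noise $\Delta$ leads from $x$ to $x^+$. Then, for $u\in\mathbf X$,

$$a(\phi(x^+)-\phi(u))\le\tfrac12\|x-u\|^2-\tfrac12\|x^+-u\|^2+a^2\|\Delta\|^2-a\langle\Delta,x-u\rangle.\tag{18}$$

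Indeed, optimality of $x^+$, together with convexity and smoothness of $f$, bounds the left side by

$$\tfrac12\|x-u\|^2-\tfrac12\|x^+-u\|^2-\tfrac14\|x^+-x\|^2-a\langle\Delta,x^+-u\rangle.$$

Young's inequality then gives (18).

Now let $x=y_0,\dots,y_m=z$ be the exact iterates, and put

$$p_i=\frac{y_{i-1}-y_i}{a_i},\qquad q_i=p_i-\nabla f(y_{i-1})+\nabla f(y_i)\in\partial\phi(y_i).$$

We use two elementary facts; compare [23]. The first is

$$g(y_i)\le\|q_i\|\le\|p_i\|\le g(y_{i-1}).$$

The middle inequality is (6). For the last, let $\zeta\in\partial\phi(y_{i-1})$. Then $y_{i-1}$ is the proximal image of $y_{i-1}-a_i\nabla f(y_{i-1})+a_i\zeta$, so $\|p_i\|\le\|\zeta\|$. In particular, $\|z-x\|\le\tau g(x)$.

The second fact follows from convexity of $h$ and the interpolation inequality for the smooth convex function $f$:

$$\phi(y_{i-1})-\phi(y_i)\ge a_i\langle q_i,p_i\rangle+\frac{\|p_i-q_i\|^2}{2L}\ge\frac{a_i}2(\|p_i\|^2+\|q_i\|^2)\ge a_ig(z)^2.$$

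Consequently,

$$\sum_ia_i(\phi(y_i)-\phi(z))\ge\tfrac12\Big(\tau^2-\sum_ia_i^2\Big)g(z)^2.$$

On the other hand, summing (18) with $\Delta=0$ and $u=v$ bounds the left side by

$$\tfrac12\|x-v\|^2-\tfrac12\|z-v\|^2+\tau(\phi(v)-\phi(z)).$$

By (9), this is at most $\frac12\|x-v\|^2+\frac12\tau^2g(v)^2$. □

### A.3 Proof of Lemma 6

By Lemma 5, the exact steps of the last block move $z$ by at most $Tg(z)$. They are nonexpansive and map $x_m$ to $z_{J+1}$. Thus

$$\|x_N-z\|\le\|x_N-z_{J+1}\|+\|x_m-z\|+Tg(z).$$

The lower bound in (11) follows from (9) and Young's inequality.

For the upper bound, set $u_{m+1}=z$ and $T_{N+1}=0$, and define

$$u_{k+1}=\frac{T_{k+1}}{T_k}u_k+\frac{\eta_k}{T_k}x_k,\qquad v_k=x_{k-1}-u_k.$$

Then $u_{N+1}=x_N$, and convexity gives

$$\phi(x_N)-\phi(z)\le\sum_{k>m}\frac{\eta_k}{T_k}\big(\phi(x_k)-\phi(u_k)\big).$$

Apply (18) to each term. For $m<k<N$,

$$\frac{\|x_k-u_k\|^2}{T_k}=\frac{\|v_{k+1}\|^2}{T_{k+1}}+\frac{\eta_k\|v_{k+1}\|^2}{T_{k+1}^2}.$$

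The squared distances therefore sum to at most

$$\frac{\|v_{m+1}\|^2}{2T}-\sum_{k>m+1}\frac{\eta_{k-1}\|v_k\|^2}{2T_k^2}\le\frac{\|x_m-z\|^2}{T}-W,$$

where we used $\eta_k\le\eta_{k-1}$ and $\eta_{m+1}\le T$. The noise terms are exactly those in (11). □

### A.4 Proof of Proposition 2

We take $f$ to depend only on the first coordinate, so the calculation is one-dimensional. Start from $x_0=v_0=0$. With $\alpha_k=\frac2{k+3}$, $L_k=(k+3)^{3/2}+1$ and $\gamma_0=4+4(N+3)^{3/2}$, Algorithm SSG reads

$$y_k=\alpha_kv_k+(1-\alpha_k)x_k,\qquad x_{k+1}=y_k-\frac{G_k}{L_k},\qquad v_{k+1}=v_k-\frac{k+2}{\gamma_0}G_k,$$

where $G_k=f'(y_k)+\Delta_k$. Put $A_k=(k+1)(k+2)/2$. Then

$$A_kx_k=\sum_{i<k}\big((i+2)v_i-A_{i+1}G_i/L_i\big).$$

All iterates are therefore linear combinations of earlier $G_i$ with nonpositive coefficients. In particular, $x_{N+1}=-\sum_i\beta_iG_i$, where

$$\beta_i=\frac{A_{i+1}}{A_{N+1}L_i}+\frac{i+2}{\gamma_0}\Big(1-\frac{A_{i+1}}{A_{N+1}}\Big).$$

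We have $\beta_i\ge cN^{-1/2}$ for $N/4\le i\le N/2$, and $\beta_i\le CN^{-3/2}(1+N-i)$ for $i\ge N/2$.

Mark by $\circ$ the run on the linear function $-x/\sqrt N$ with the same noise. Uniformly in $k\le N$, as $N\to\infty$,

$$\mathbb Ey_k^\circ=\frac{k^2}{16N^2}+o(1),\qquad b:=\mathbb Ex_{N+1}^\circ=\frac1{16}+o(1).$$

The variable $x_{N+1}^\circ$ is Gaussian with standard deviation at least $c_1s$, for an absolute constant $c_1>0$.

Every $x_k^\circ$ and $y_k^\circ$ differs from its mean by at most $\max_i|v_i^\circ-\mathbb Ev_i^\circ|+\sum_i|\Delta_i|/L_i$. By Doob's inequality, this quantity has mean $O(s)$. It is therefore at most $Ks$ on an event $E$ of probability at least $0.95$, with $K$ absolute.

Now define

$$f(x)=-\frac x{\sqrt N}+\frac\lambda2(x-b)_+^2,\qquad \lambda=\frac{c_2}{s^2\sqrt N}.$$

The signs of the coefficients give $y_k\le y_k^\circ$. On $E$, for large $N$, the number $(y_k-b)_+$ is at most $(K+1)s$, and it vanishes unless $N-k\le16(K+1)sN$. For small $s$, it follows that

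$$0\le x_{N+1}^\circ-x_{N+1}=\lambda\sum_i\beta_i(y_i-b)_+\le C\lambda s^3\sqrt N\le\frac{c_1s}2,$$

provided $c_2$ is a small absolute constant.

The events $E\cap\{x_{N+1}^\circ\ge b+c_1s\}$ and $E\cap\{x_{N+1}^\circ\le b\}$ each have probability at least $0.1$. The quadratic part of $f(x_{N+1})$ is at least $c_2c_1^2/(8\sqrt N)$ on the first event and zero on the second. On both, the linear part is within $O(s/\sqrt N)$ of $-b/\sqrt N$. For small $s$, the variance is thus at least $c/N$.

Finally, $\lambda\le1$ for large $N$, and the minimizer $b+s^2/c_2$ is at most one for small $s$. □
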